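\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\begin{document}

\vspace*{0.9cm}
\begin{center}
{\bf THE PRICE OF THE MODERATE DEVIATION THEOREM\\ FOR LINEAR STATISTICS\\ IN TESTING UNIFORMITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}
\begin{quotation}
{\small{\bf Abstract.} Consider testing uniformity against the densities $1+\vartheta_na$, where $a$ is square integrable, $\vartheta_n\to0$ and $n\vartheta_n^2\to\infty$. Inglot showed that the moderate deviation (MD) theorem for the Neyman-Pearson statistic may fail in part of its range. We determine how far this can be remedied by using another linear statistic, that is, a normalized sum of centered scores with bounded variance. Requiring the MD theorem up to $x_n$ forces a loss of power, given by the Kullback-Leibler distance from the alternative to a R\'enyi ball of order $x_n/\vartheta_n$. The lower bound and the construction match up to an arbitrarily small relative change of $x_n$. For alternatives with a power pole we find the widest range compatible with asymptotically optimal power. It undergoes a phase transition as the rate of $\vartheta_n$ varies. The proof of the lower bound couples the alternative with a less favourable one.\\

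\noindent{\it Key words and phrases: testing for uniformity, local alternatives, Neyman-Pearson statistic, moderate deviations, shortcoming, R\'enyi divergence, coupling.\\
MSC Subject Classification: 62G10, 60F10, 62G20.}}
\end{quotation}

\vspace{0.4cm}
\noindent{\bf 1. Introduction}\\

The intermediate efficiency of Kallenberg (1983) compares tests when the significance level tends to 0 and the alternative approaches the null hypothesis. Its computation rests on moderate deviations (MD) of the test statistics under the null distribution $Pr$. Call a positive sequence $x_n$ {\it admissible} if $x_n\to0$ and $nx_n^2\to\infty$. We say that a statistic $T_n$ {\it obeys the MD theorem up to} $x_n$ if
$$-\lim_{n\to\infty}\frac{1}{ny_n^2}\log Pr(T_n\geqslant\sqrt n\,y_n)=\frac12\eqno(1)$$
for every admissible $y_n\leqslant x_n$. It obeys the theorem {\it in the full range} if (1) holds for all admissible $y_n$. The value $1/2$ is only a normalization, since $T_n$ may be multiplied by a constant. The full range is one of the conditions which Inglot, Ledwina and \'Cmiel (2019) impose on a benchmark test.

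We observe independent $X_1,\dots,X_n$ with values in $[0,1]$ and test the uniform distribution $P_0$ against the distribution $P_n$ with density $p_n=1+\vartheta_na$. The function $a$ is fixed, $\vartheta_n>0$, and throughout the paper
$$\int a=0,\qquad\int a^2=1,\qquad\vartheta_n\to0,\qquad s_n:=\sqrt n\,\vartheta_n\to\infty.\eqno(2)$$
Let $V_n$ be the Neyman-Pearson statistic, i.e. the sum $\sum_i\log p_n(X_i)$ standardized under $P_0$.

For bounded $a$ the statistic $V_n$ obeys the MD theorem in the full range (Inglot and Ledwina, 1996). For unbounded $a$, Inglot (2020) proved (1) when $\limsup y_n/\vartheta_n<1/3$. Proposition 7 of Inglot (2019), derived from a theorem of Ermakov (2004), covers ratios $y_n/\vartheta_n$ in compact subsets of $(0,2)$. In the opposite direction, Inglot (2020) considered the functions
$$a_r(t)=C_r\,t^{-r}-\frac{\sqrt{1-2r}}{r},\qquad C_r=\frac{(1-r)\sqrt{1-2r}}{r},\qquad 0<r<\frac12,$$
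and showed that for them the limit in (1) equals 0 along some admissible sequences.

This failure is caused by rare observations close to the pole. One may therefore hope to remove it, at no cost in power, by truncating or otherwise changing the scores $\log p_n$. To cover all such changes we consider arbitrary {\it linear statistics}
$$T_n=\frac1{\sqrt n}\sum_{i=1}^ng_n(X_i),\qquad\int g_n=0,\qquad\sup_n\int g_n^2<\infty.\eqno(3)$$

Truncation is a well known device. Huber (1965) used it to obtain robust tests. Ermakov (2004; 2026, Theorem 3.2) obtains moderate deviations for truncated scores assuming only finite Fisher information. Chen, Pasupathy and Awan (2026) show that, for fixed hypotheses, clamping the log-likelihood ratio lowers the Bahadur efficiency. Moderate deviations of a given triangular array are studied by Frolov (2005) and by Klein, Lagnoux and Petit (2020), among others. We know of no earlier result which limits the range of the MD theorem for all powerful statistics (3) at once.

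Our main result (Theorem 2) bounds from below the loss of power of every linear statistic which obeys the MD theorem in a given range. Theorem 1 constructs a statistic attaining the bound, up to a factor $1+\varepsilon$ in the range. Both theorems need only (2). For $a_r$ the answer is explicit (Theorem 3). If $\vartheta_n=n^{-\gamma}$, $0<\gamma<1/2$, then some linear statistic has the asymptotic power of $V_n$ and obeys the MD theorem up to $x_n$ if and only if
$$\limsup_{n\to\infty}\frac{x_n}{\vartheta_n}\leqslant2+\frac{1-2r}{r-2\gamma(1-r)}\qquad\mbox{in the case }\gamma<\frac{r}{2(1-r)},$$
$$x_n=o\left(n^{-(1/2-\gamma)r/(1-2r)}\log n\right)\qquad\mbox{in the case }\gamma\geqslant\frac{r}{2(1-r)}.$$
Theorem 4 extends the negative part to suprema of linear statistics whose fluctuations under the alternative are bounded in probability. The results are stated in Section 2 and proved in Section 3. A classical power computation is recalled in the Appendix.

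Integrals are taken over $[0,1]$ with respect to the Lebesgue measure. For densities $f,f'$ we write $D(f\|f')=\int f\log(f/f')$ and $D(f)=D(f\|1)$. The laws of the sample under $P_0$, $P_n$ and a density $f$ are $P_0^n$, $P_n^n$ and $P_f^n$. The standard normal distribution function is $\Phi$. Since $p_n$ is a density, $a$ is bounded from below, and we consider only $n$ so large that $p_n\geqslant1/2$.\\

\noindent{\bf 2. Power of statistics obeying the MD theorem}\\

For $\alpha\in(0,1)$ let $\beta_n(T,\alpha)$ be the power against $P_n$ of the size $\alpha$ test which rejects for large values of $T_n$, with randomization at the critical value if necessary. Put
$$z_n(\alpha)=\frac{nD(p_n)+\log\alpha}{s_n}.\eqno(4)$$
Our point of reference is the following local form of the expansion of Strassen (1962).\\

{\bf Proposition 1.} {\it Uniformly in $\alpha$ we have $\beta_n(V,\alpha)=\Phi(z_n(\alpha))+o(1)$.}\\

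We call $T_n$ {\it optimal} if $\sup_\alpha[\beta_n(V,\alpha)-\beta_n(T,\alpha)]\to0$. This is the property of vanishing shortcoming (cf. Inglot, Kallenberg and Ledwina, 2000). At the other extreme, we call $T_n$ {\it powerless} if $\beta_n(T,\alpha_n)\to0$ for all levels $\alpha_n$ such that $\limsup\beta_n(V,\alpha_n)<1$.

For $x>0$ define
$$\Delta_n(x)=\inf\left\{D(p_n\|q):\ q\mbox{ a density},\ \int q^{x/\vartheta_n}\leqslant1+x^2\right\},\quad\lambda_n(x)=\frac{n\Delta_n(x)}{s_n}.\eqno(5)$$
The constraint describes a ball around $P_0$ in the R\'enyi divergence of order $x/\vartheta_n$, provided this order exceeds 1. The minimizer is a reverse information projection in the sense of Csisz\'ar and Mat\'u\v s (2003).

If $x\leqslant2\vartheta_n$, then $p_n$ itself satisfies the constraint and $\lambda_n(x)=0$. Indeed, $\int p_n^c\leqslant1$ for $0<c\leqslant1$, and $\int p_n^c\leqslant1+\vartheta_n^2$ for $1\leqslant c\leqslant2$. We shall see that for admissible $x_n$ and large $n$ the infimum defining $\Delta_n(x_n)$ is attained at a density $q_n$ such that
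$$p_n=(1-m_n)\,q_n+m_n\,\frac{q_n^{x_n/\vartheta_n}}{1+x_n^2}\qquad\mbox{for some }m_n\in[0,1).\eqno(6)$$
Thus $q_n$ is a softly truncated version of $p_n$. Let $T_n^*$ be the sum $\sum_i\log q_n(X_i)$ standardized under $P_0$.\\

{\bf Theorem 1.} {\it For every admissible $x_n$ the statistic $T_n^*$ obeys the MD theorem up to $x_n$ and, uniformly in $\alpha$,}
$$\beta_n(T^*,\alpha)\geqslant\Phi\big(z_n(\alpha)-\lambda_n(x_n)\big)-o(1).\eqno(7)$$

No linear statistic with a slightly wider range does better.\\

{\bf Theorem 2.} {\it Let $x_n$ be admissible and $\varepsilon>0$. If a linear statistic $T_n$ obeys the MD theorem up to $(1+\varepsilon)x_n$, then, uniformly in $\alpha$,}
$$\beta_n(T,\alpha)\leqslant\Phi\big(z_n(\alpha)-\lambda_n(x_n)\big)+o(1).\eqno(8)$$

Note that $z_n(\alpha)-\lambda_n(x_n)=z_n(\alpha e^{-n\Delta_n(x_n)})$. So the common bound in (7) and (8) is the asymptotic power of the Neyman-Pearson test at a level smaller by the factor $e^{-n\Delta_n(x_n)}$.\\

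{\bf Corollary 1.} {\it Let $x_n$ be admissible. An optimal linear statistic obeying the MD theorem up to $x_n$ exists if and only if $\lambda_n((1-\varepsilon)x_n)\to0$ for every $\varepsilon\in(0,1)$.}\\

{\bf Corollary 2.} {\it If $\int e^{ha}=\infty$ for all $h>0$, then every linear statistic obeying the MD theorem in the full range is powerless. Otherwise $V_n$ itself obeys it in the full range.}\\

We turn to the functions $a_r$, for which the loss can be computed.\\

{\bf Theorem 3.} {\it Let $a=a_r$ and let $x_n$ be admissible. Put $k=1/r$, $B_n=n\vartheta_n^{2k-2}$ and $\bar x_n=s_n^{-1/(k-2)}\log s_n$. Denote by $\mathcal T$ the class of linear statistics obeying the MD theorem up to $x_n$.\\
(i)\quad Suppose $B_n\to\infty$ and put
$$\kappa_n=2+(k-2)\frac{\log n}{\log B_n}.$$
Then $\mathcal T$ contains an optimal statistic if and only if $\limsup x_n/(\kappa_n\vartheta_n)\leqslant1$. If $\liminf x_n/(\kappa_n\vartheta_n)>1$, all members of $\mathcal T$ are powerless.\\
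(ii)\quad Suppose $B_n$ is bounded. Then $\mathcal T$ contains an optimal statistic if and only if $x_n/\bar x_n\to0$. If $x_n/\bar x_n\to\infty$, all members of $\mathcal T$ are powerless.\\
(iii)\quad Suppose $B_n\to0$ and $x_n/\bar x_n\to\kappa\in(0,\infty)$. Then every member of $\mathcal T$ satisfies, uniformly in $\alpha$,
$$\beta_n(T,\alpha)\leqslant\Phi\left(z_n(\alpha)-\frac{C_r^k\,\kappa^{k-2}}{(k-1)(k-2)}\right)+o(1),$$
and equality holds for $T_n^*$.}\\

{\bf Remark 1.} Let $\vartheta_n=n^{-\gamma}$ with $0<\gamma<1/2$. For $r$ close to $1/2$ case (i) applies, and $\kappa_n$ is a constant which tends to 2 as $r\to1/2$. Hence for every $c>2$ there is a square integrable $a$ for which all linear statistics obeying the MD theorem up to $c\vartheta_n$ are powerless. The constant 2 of Inglot (2019) therefore cannot be raised for the whole class (2), whatever scores are used.

For a particular $a$, however, a change of scores may help a great deal. Let $k/(4k-4)<\gamma<1/2$ and $x_n=n^{-\delta}$, where $(1/2-\gamma)/(k-2)<\delta<\gamma/k$. By Theorem 3 of Inglot (2020), the limit in (1) for $V_n$ and $y_n=x_n$ is 0. By (ii), there is an optimal linear statistic for which it is $1/2$.\\

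{\bf Remark 2.} Some restriction on the form of the statistic is needed in any such lower bound. If the null distribution function $F_n$ of $V_n$ is continuous, then $\Phi^{-1}(F_n(V_n))$ is optimal and exactly normal under $P_0$. Its construction, of course, requires the very distribution which the MD theorem is meant to approximate.\\

Many statistics used in practice, such as the Kolmogorov-Smirnov statistic, are suprema of linear ones. Let $\mathcal F_n$ be countable families of functions with $\int g=0$ and with $\int g^2$ bounded uniformly in $g\in\mathcal F_n$ and $n$. Put
$$S_n=\sup_{g\in\mathcal F_n}\frac1{\sqrt n}\sum_{i=1}^ng(X_i),\qquad R_n=\sup_{g\in\mathcal F_n}\left|\frac1{\sqrt n}\sum_{i=1}^n\Big(g(X_i)-\int gp_n\Big)\right|.$$

{\bf Theorem 4.} {\it Suppose $R_n$ is bounded in $P_n^n$-probability. Let $x_n$ be admissible with $\lambda_n(x_n)\to\infty$, and let $\varepsilon>0$. If $S_n$ obeys the MD theorem up to $(1+\varepsilon)x_n$, then it is powerless.}\\

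\noindent{\bf 3. Proofs}\\

We usually omit the index $n$, and inequalities are asserted for $n$ sufficiently large. The letter $C$ denotes constants independent of $n$. All lemmas remain valid, with the same proofs, along subsequences. A sequence of densities $f_n$ is called {\it regular} if
$$\frac{f_n-1}{\vartheta_n}\to a\ \mbox{ a.e.}\qquad\mbox{and}\qquad-C\leqslant\frac{f_n-1}{\vartheta_n}\leqslant C(1+|a|).\eqno(9)$$
Lemma A in the Appendix describes the power of tests against regular sequences. Proposition 1 is its special case $f_n=f_n'=p_n$.

We first study the minimizer in (5).\\

{\bf Lemma 1.} {\it Let $x_n\to0$ and $x_n\geqslant2\vartheta_n$. The infimum defining $\Delta_n(x_n)$ is attained at a density $q$ satisfying (6). The sequence $q_n$ is regular and $m\to0$. Put
$$Y=\vartheta^{-1}\log q,\qquad G=\{xY>2\},\qquad d=\int(p-q)Y.$$
Then}
$$\int(e^{xY}-1-xY)\leqslant Cx^2,\eqno(10)$$
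$$0\leqslant p-q\leqslant\min\{me^{xY},\vartheta a\}\quad\mbox{on }G,\eqno(11)$$
$$|p-q|\leqslant Cm\min\{1,\,x(1+|a|)\}\quad\mbox{off }G,\eqno(12)$$
$$d\geqslant0,\qquad mx=o(d),\qquad d=o(\vartheta),\qquad\Delta_n(x)=o(\vartheta^2).\eqno(13)$$

\noindent{\bf Proof.} Put $c=x/\vartheta\geqslant2$. We shall use the inequality $0\leqslant v-\log(1+v)\leqslant v^2$, valid for $v\geqslant-1/2$.

If $\int p^c\leqslant1+x^2$, take $q=p$ and $m=0$. Then $d=0$ and $-\int Y\leqslant\vartheta$, and all assertions are immediate. From now on let $\int p^c>1+x^2$.

{\it Existence.} For $m\in(0,1]$ let $q_{(m)}(t)$ be the unique positive root $u$ of the equation
$$(1-m)u+\frac{mu^c}{1+x^2}=p(t).$$
Put $u_0=(1+x^2)^{1/(c-1)}$, so that $1\leqslant u_0\leqslant1+2x\vartheta$. The left hand side is increasing in $u$. It is at most $u$ for $u\leqslant u_0$ and at least $u$ for $u\geqslant u_0$. Therefore $q_{(m)}$ lies between $p$ and $u_0$. By dominated convergence, $\int q_{(m)}$ is continuous in $m$. Integration of the equation gives
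$$(1-m)\int q_{(m)}+\frac m{1+x^2}\int q_{(m)}^c=1.\eqno(14)$$

As $m\to0$ we have $q_{(m)}\to p$ pointwise. By Fatou's lemma $\int q_{(m)}^c>1+x^2$ for small $m$, and then $\int q_{(m)}<1$ by (14). For $m=1$ Jensen's inequality gives
$$c\log\int q_{(1)}\geqslant\log(1+x^2)+\int\log p\geqslant\log(1+x^2)-\vartheta^2>0.$$
Hence $q=q_{(m)}$ is a density for some $m\in(0,1)$. It satisfies (6), and $\int q^c=1+x^2$ by (14).

Let $f$ be any density with $\int f^c\leqslant1+x^2$. By (6) and H\"older's inequality,
$$D(p\|q)-D(p\|f)=\int p\log\frac fq\leqslant\int\frac{pf}q-1=m\left(\frac{\int q^{c-1}f}{1+x^2}-1\right)\leqslant0.$$
So $q$ is a minimizer.

{\it Estimates.} The function $(q-1)/\vartheta$ lies between $a$ and a number from $[0,2x]$. This gives the bounds in (9), as well as $|Y|\leqslant C(1+|a|)$ and $\limsup|Y|\leqslant|a|$ pointwise. Moreover,
$$0\leqslant-\int Y=\vartheta^{-1}\int(q-1-\log q)\leqslant C\vartheta.$$
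The integral in (10) equals $x^2-x\int Y$. It thus lies between $x^2$ and $Cx^2$.

Fix $A\geqslant2$. On $\{xY\leqslant A\}$ the function $(e^{xY}-1-xY)/x^2$ is at most $e^AY^2/2$, and its pointwise upper limit is at most $a^2/2$. By the reverse Fatou lemma, this set contributes at most $(1/2+o(1))x^2$ to the integral in (10). Consequently
$$\int_{xY>A}e^{xY}\geqslant\frac{x^2}3.\eqno(15)$$

By (6) we have $p-q=m\big(e^{xY}/(1+x^2)-q\big)$. On $G$ it holds $1<q\leqslant q^{c/2}\leqslant e^{xY}/e$, so
$$\frac m2\,e^{xY}\leqslant p-q\leqslant me^{xY}\quad\mbox{on }G.\eqno(16)$$
Also $p-q\leqslant p-1=\vartheta a$ on $G$, which proves (11). Off $G$ both $e^{xY}/(1+x^2)$ and $q$ lie in $[0,e^2]$, and both differ from 1 by at most $Cx(1+|a|)$. This proves (12).

On $G$ we have $a\geqslant(q-1)/\vartheta\geqslant Y>2/x$. Hence (15) with $A=2$, (16) and (11) yield
$$\frac{mx^2}6\leqslant\vartheta\int_{a>2/x}a\leqslant\frac{\vartheta x}2\int_{a>2/x}a^2.$$
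Thus $mx/\vartheta\to0$, and in particular $m\to0$. Each fixed point lies outside $G$ for large $n$, so (12) gives $(p-q)/\vartheta\to0$ pointwise. Therefore $q_n$ is regular. Dominated convergence now shows that $d=o(\vartheta)$ and that $\Delta_n(x)\leqslant\int(p-q)^2/q=o(\vartheta^2)$.

Finally, (12) implies
$$d=\int_G(p-q)Y+O(mx).\eqno(17)$$
By (15) and (16), the last integral is at least $Amx/6$ for every fixed $A\geqslant2$ and large $n$. This completes the proof of (13).\hfill$\Box$\\

Part (i) of the next lemma is the usual lower estimate by a change of measure. Part (ii) shows that the matching upper estimate forces exponential tails of the scores, with the sharp rate. Necessary tail conditions for moderate deviations appear in Ledoux (1992). The idea of adding mass where the score is large is taken from the proof of Theorem 3 in Inglot (2020).\\

{\bf Lemma 2.} {\it Let $T_n$ be a linear statistic such that $g_n$ converges weakly in $L_2$ to a function $g_\infty$ of norm 1. Let $y_n$ be admissible and $N=ny_n^2$.\\
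(i)\quad We have $\liminf N^{-1}\log P_0^n(T_n\geqslant\sqrt n\,y_n)\geqslant-1/2$.\\
(ii)\quad Suppose that
$$\limsup_{n\to\infty}\frac1{ny_n^2}\log P_0^n(T_n\geqslant\sqrt n\,y_n)\leqslant-\frac12.\eqno(18)$$
Then for every $\tau\in(0,1)$ there is a constant $C$ such that}
$$P_0(y_ng_n\geqslant v)\leqslant Cy_n^2e^{-\tau v}\qquad\mbox{for all }1\leqslant v\leqslant N^{1/4}.\eqno(19)$$

\noindent{\bf Proof.} For a density $f$ and an event $H$, the data processing inequality gives $nD(f)\geqslant-P_f^n(H)\log P_0^n(H)-\log2$. So, if densities $f=f_n$ satisfy $P_f^n(T_n\geqslant\sqrt n\,y)\to1$, then
$$\liminf N^{-1}\log P_0^n(T_n\geqslant\sqrt n\,y)\geqslant-\limsup D(f)/y^2.\eqno(20)$$
Fix $\eta\in(0,1)$. By truncating, centering and rescaling $g_\infty$ we find a bounded function $b$ with $\int b=0$, $\int g_\infty b=1$ and $\int b^2\leqslant1+\eta^2$.

(i) Take $f=1+(1+\eta)yb$. Then $\int gf=(1+\eta+o(1))y$ and $\int g^2f\leqslant C$. By Chebyshev's inequality (20) applies. As $D(f)/y^2\to(1+\eta)^2\int b^2/2$, it remains to let $\eta\to0$.

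(ii) Suppose (19) fails. Then there are pairs $(n,v)$ with $1\leqslant v\leqslant N^{1/4}$ along which $y^{-2}e^{\tau v}P_0(yg\geqslant v)\to\infty$. Since $P_0(yg\geqslant1)\leqslant Cy^2$, we have $v\to\infty$ and hence $n\to\infty$. Choose a set $F\subset\{yg\geqslant v\}$ of measure $|F|=y^2e^{-\tau v}$ and put
$$f=1-\pi+(1-\eta)yb+\frac{\pi}{|F|}{\bf 1}_F,\qquad\pi=(\eta+\eta^2)\frac{y^2}v.$$
This is a density. Let $\tilde g=v/y$ on $F$ and $\tilde g=g$ elsewhere. Then $\tilde g\leqslant g$, $|\tilde g|\leqslant|g|$ and $\int|g-\tilde g|\leqslant C|F|^{1/2}=o(y)$. It follows that
$$\int\tilde gf=(1-\eta)y+\frac{\pi v}y+o(y)=(1+\eta^2+o(1))y,\qquad\int\tilde g^2f\leqslant C+2v=o(N).$$
By Chebyshev's inequality (20) applies again.

Write $D(f)=\int(f\log f-f+1)$. Off $F$ we have $f-1=(1-\eta)yb+o(y)$ uniformly. On $F$ we have $1\leqslant f\leqslant e^{\tau v}$ and $\int_Ff=\pi(1+o(1))$, because $\pi/|F|=(\eta+\eta^2)e^{\tau v}/v\to\infty$. Therefore
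$$\limsup\frac{D(f)}{y^2}\leqslant\frac12(1-\eta)^2(1+\eta^2)+\tau(\eta+\eta^2)=\frac12-(1-\tau)\eta+O(\eta^2).$$
For small $\eta$ this and (20) contradict (18).\hfill$\Box$\\

\noindent{\bf Proof of Theorem 1.} Replacing $x_n$ by $\max\{x_n,2\vartheta_n\}$ changes neither $q_n$ nor $\lambda_n(x_n)$, so we may use Lemma 1. Since $\int p\log q=D(p)-\Delta_n(x)$, the bound (7) is Lemma A(ii) with $f_n=p_n$ and $f_n'=q_n$.

The scores of $T_n^*$ are $g=(Y-\int Y)/\sigma$, where $\sigma^2$ is the variance of $Y$ under $P_0$. By regularity $Y\to a$ in $L_2$. Hence $\sigma\to1$ and $g\to a$ in $L_2$, and Lemma 2(i) gives the lower estimate of the probability in (1).

For the upper estimate let $y\leqslant x$ be admissible, $\tau\in(0,1)$ and $h=\tau y$. Then
$$\log\int e^{h(Y-\int Y)}\leqslant\int(e^{hY}-1-hY).$$
For fixed $A$, the integral on the right over $\{xY\leqslant A\}$ is $(1/2+o(1))h^2$ by dominated convergence. On $\{xY>A\}$ the integrand is at most
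$$h^2Y^2e^{\tau xY}\leqslant\omega(A)\frac{h^2}{x^2}(e^{xY}-1-xY),\qquad\omega(A)=\sup_{v>A}\frac{v^2e^{\tau v}}{e^v-1-v}.$$
Since $\omega(A)\to0$ as $A\to\infty$, (10) shows that the whole integral is $(1/2+o(1))h^2$. By Markov's inequality,
$$\log P_0^n(T_n^*\geqslant\sqrt n\,y)\leqslant-nh\sigma y+\Big(\frac12+o(1)\Big)nh^2=-\Big(\tau-\frac{\tau^2}2+o(1)\Big)ny^2.$$
Letting $\tau\to1$ ends the proof.\hfill$\Box$\\

Theorem 2 requires two more lemmas. The first identifies the limit of the scores.\\

{\bf Lemma 3.} {\it Let a linear statistic $T_n$ satisfy (18) for $y_n=\vartheta_n$. Suppose that $\liminf P_n^n(T_n\geqslant\tau s_n)>0$ for every $\tau\in(0,1)$. Then $g_n\to a$ weakly in $L_2$.}\\

\noindent{\bf Proof.} We have $\int gp=\vartheta\int ga$ and
$$\int_{\vartheta a\leqslant1}g^2p\leqslant C,\qquad\int_{\vartheta a>1}|g|p\leqslant2\vartheta\int_{\vartheta a>1}|g|a=o(\vartheta).$$
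Apply Chebyshev's inequality to the part of $T_n$ coming from $\{\vartheta a\leqslant1\}$, and Markov's inequality to the rest. This gives $T_n/s_n-\int g_na\to0$ in $P_n^n$-probability. So $\liminf\int g_na\geqslant1$.

Let $g_\infty$ be the weak limit of a subsequence of $g_n$, and let $\nu$ be its norm. Then $\nu\geqslant\int g_\infty a\geqslant1$. Lemma 2(i) for $T_n/\nu$ and $y_n=\vartheta_n/\nu$ gives, along this subsequence,
$$\liminf s_n^{-2}\log P_0^n(T_n\geqslant s_n)\geqslant-\frac1{2\nu^2}.$$
By (18) we get $\nu\leqslant1$. Equality holds in the Cauchy-Schwarz inequality, so $g_\infty=a$. Bounded sequences in $L_2$ have weakly convergent subsequences, and the lemma follows.\hfill$\Box$\\

The next lemma is the core of the argument. We pass from $p_n$ to $q_n$, which removes some observations from the set $G$. By (19), the statistic gives these observations less weight than $T_n^*$ does. Its decrease can therefore be compensated by a bounded perturbation of $q_n$ which is cheap in entropy. The result is an alternative which $T_n$ detects as well as $p_n$, although its entropy is smaller by about $\Delta_n(x_n)$.\\

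{\bf Lemma 4.} {\it Let $x_n\to0$, $x_n\geqslant2\vartheta_n$ and $\varepsilon>0$. Let $T_n$ be a linear statistic such that $g_n\to a$ weakly and (18) holds for $y_n=(1+\varepsilon)x_n$. Suppose $P_0^n(T_n>t_n)\leqslant\alpha_n$, where $\alpha_n\in(0,1)$. Then for every $w\geqslant0$}
$$P_n^n(T_n\geqslant t_n-w)\leqslant\Phi\big(z_n(\alpha_n)-\lambda_n(x_n)+w\big)+o(1).$$

\noindent{\bf Proof.} We use the notation of Lemmas 1 and 2. Fix numbers $1<\theta'<\theta<1+\varepsilon$ and $w'>w$. Fix also a bounded function $b$ with $\int b=0$ and $\int ab=1$. Put
$$f=q+\delta b,\qquad\delta=\frac d{\theta'}+\frac{w'}{\sqrt n}.$$

{\it Step 1: the entropy of $f$.} By (2) and (13) we have $\delta=o(\vartheta)$, so $f_n$ is a regular sequence of densities. Since $\int bY\to1$,
$$D(f)=\int f\log q+D(f\|q)\leqslant D(q)+\delta\vartheta\int bY+\delta^2\int\frac{b^2}q=D(q)+\delta\vartheta(1+o(1)).$$
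Now $D(q)+\vartheta d=\int p\log q=D(p)-\Delta_n(x)$. As $\theta'>1$, we obtain
$$nD(f)\leqslant nD(p)-n\Delta_n(x)+(w'+o(1))s_n.\eqno(21)$$

{\it Step 2: the weight of the removed observations.} Put $u=N^{1/4}/y$ and note that $u=o(\sqrt n)$. Define $\hat g=\min\{\max\{g,0\},u\}$ on $G$ and $\hat g=g$ off $G$. We claim that
$$I:=\int_G\hat g\,(p-q)\leqslant\frac d\theta+o(d).\eqno(22)$$
By (11) and (17), the part of $G$ on which $\theta\hat g\leqslant Y$ contributes at most $d/\theta+O(mx)$.

On the rest of $G$ we have $2<xY<\tau_0y\hat g$, where $\tau_0=\theta/(1+\varepsilon)<1$. There $\hat g\leqslant g$, and $p-q\leqslant me^{\tau_0y\hat g}$ by (11). Splitting according to the integer part of $y\hat g$, we see that this part contributes at most
$$\frac my\sum_{2\leqslant j\leqslant N^{1/4}}(j+1)e^{\tau_0(j+1)}P_0(yg\geqslant j).$$
By (19) with some $\tau\in(\tau_0,1)$, this is $O(my)=O(mx)$. Since $mx=o(d)$, (22) follows.

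{\it Step 3: the coupling.} Let $(X_i,X_i',X_i'')$, $i=1,\dots,n$, be independent identically distributed triples whose components have densities $p$, $q$ and $f$. Choose them so that both $(X_i,X_i')$ and $(X_i',X_i'')$ are maximal couplings. Thus, on the event $\{X_i\neq X_i'\}$, the variables $X_i$ and $X_i'$ have subprobability densities $(p-q)_+$ and $(q-p)_+$, and similarly for the second pair. In particular, by (11), $X_i'\notin G$ almost surely on $\{X_i\neq X_i'\}$.

Let $H$ be the event that for some $i$ we have $X_i\neq X_i'$, $X_i\in G$ and $g(X_i)>u$. By (11), the Cauchy-Schwarz inequality and (19) with $\tau=1/2$, its probability is at most
$$n\vartheta\int_{g>u}|a|\leqslant n\vartheta\sqrt{P_0(g>u)}\leqslant CN\exp\{-N^{1/4}/4\}\to0.$$
Put $U_i=\hat g(X_i)-\hat g(X_i')$ and $W_i=g(X_i'')-g(X_i')$. Outside $H$ we have $g(X_i)-g(X_i')\leqslant U_i$ for all $i$, and so
$$\sum_{i=1}^ng(X_i'')-\sum_{i=1}^ng(X_i)\geqslant\sum_{i=1}^n(W_i-U_i).\eqno(23)$$

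From (12), (13) and (22) we get
$$EU_1=I+\int_{G^c}g\,(p-q)\leqslant\frac d\theta+o(d),$$
$$EU_1^2\leqslant2\int\hat g^2|p-q|\leqslant Cm+2uI\leqslant C(m+u\delta).$$
The weak convergence of $g_n$ and the boundedness of $b$ give
$$EW_1=\delta\int gb=\delta(1+o(1)),\qquad EW_1^2\leqslant2\delta\int g^2|b|\leqslant C\delta.$$
Hence the expectation of the right hand side of (23) exceeds $w\sqrt n$ by at least
$$nd\Big(\frac1{\theta'}-\frac1\theta\Big)+(w'-w)\sqrt n-o(n\delta)\geqslant\eta n\delta,$$
where $\eta>0$ is a constant. Its variance is at most $Cn(m+\delta+u\delta)$. This is $o(n^2\delta^2)$, because $m+\delta\to0$, $u=o(\sqrt n)$ and $\sqrt n\,\delta\geqslant w'>0$. By Chebyshev's inequality, the left hand side of (23) is greater than $w\sqrt n$ with probability tending to 1.

{\it Step 4: conclusion.} Step 3 shows that
$$P_n^n(T_n\geqslant t_n-w)\leqslant P_f^n(T_n>t_n)+o(1).$$
The test $\{T_n>t_n\}$ has size at most $\alpha_n$. By Lemma A(i) and (21), the right hand side is at most $\Phi(z_n(\alpha_n)-\lambda_n(x_n)+w')+o(1)$. It remains to let $w'$ decrease to $w$.\hfill$\Box$\\

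\noindent{\bf Proof of Theorem 2.} Suppose that for some $\eta>0$ and some levels $\alpha_n$ we have, along a subsequence,
$$\beta_n(T,\alpha_n)\geqslant\Phi\big(z_n(\alpha_n)-\lambda_n(x_n)\big)+\eta.\eqno(24)$$
We argue along this subsequence. By Lemma A(i), $\lambda_n(x_n)>0$ for large $n$, and so $x_n>2\vartheta_n$.

The right hand side of (24) does not exceed 1. Hence $z_n(\alpha_n)-\lambda_n(x_n)$ is bounded from above. Since $nD(p_n)=(1/2+o(1))s_n^2$ by Lemma A, and $n\Delta_n(x_n)=o(s_n^2)$ by (13), we get
$$-\log\alpha_n\geqslant(1/2-o(1))s_n^2.\eqno(25)$$

Let $t_n$ be the critical value of the test. Then $P_0^n(T_n>t_n)\leqslant\alpha_n$ and $P_n^n(T_n\geqslant t_n)\geqslant\beta_n(T,\alpha_n)\geqslant\eta$. Take $\tau\in(0,1)$. Relation (1) for $y_n=\tau\vartheta_n$, together with (25), gives $P_0^n(T_n\geqslant\tau s_n)>\alpha_n$. Therefore $t_n\geqslant\tau s_n$.

By Lemma 3, $g_n\to a$ weakly. Now Lemma 4 with $w=0$ contradicts (24).\hfill$\Box$\\

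\noindent{\bf Proof of Corollary 1.} For necessity, apply Theorem 2 to $(1-\varepsilon)x_n$ and compare (8) with Proposition 1 at the level for which $z_n(\alpha)=0$.

For sufficiency, choose $\varepsilon_n\to0$ so slowly that $\lambda_n((1-\varepsilon_n)x_n)\to0$, and construct $T_n^*$ for the sequence $(1-\varepsilon_n)x_n$. It is optimal by (7). Let $y_n\leqslant x_n$ be admissible. The lower estimate of the probability in (1) follows from Lemma 2(i). The upper one follows by monotonicity from Theorem 1 applied at $(1-\varepsilon_n)y_n$.\hfill$\Box$\\

\noindent{\bf Proof of Corollary 2.} Suppose $\int e^{ha}=\infty$ for all $h>0$, and fix $x>0$. We claim that $\liminf\Delta_n(x)/\vartheta_n^2>0$.

If not, then along a subsequence there are densities $f_n$ with $\int f_n^{x/\vartheta_n}\leqslant1+x^2$ and $D(p_n\|f_n)=o(\vartheta_n^2)$. By Pinsker's inequality $(f_n-1)/\vartheta_n\to a$ in $L_1$, and hence a.e. along a further subsequence. Then $f_n^{x/\vartheta_n}\to e^{xa}$ a.e. Fatou's lemma gives $\int e^{xa}\leqslant1+x^2$, a contradiction.

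So $\lambda_n(x)=s_n\Delta_n(x)/\vartheta_n^2\to\infty$ for each fixed $x$. Consequently $\lambda_n(x_n)\to\infty$ for some admissible $x_n$ which tends to 0 slowly enough. The first assertion now follows from Theorem 2 and Proposition 1.

If $\int e^{ha}<\infty$ for some $h>0$, then for every admissible $x_n$
$$\int p_n^{x_n/\vartheta_n}\leqslant\int e^{x_na}=1+(1/2+o(1))x_n^2.$$
Thus $q_n=p_n$ and $T_n^*=V_n$, and Theorem 1 applies.\hfill$\Box$\\

To prove Theorem 3 we compare $q_n$ with a plain truncation of $p_n$. Let $a=a_r$ and $k=1/r$, so that $P_0(a>u)\sim C_r^ku^{-k}$ as $u\to\infty$. Put
$$\phi(p,q)=p\log\frac pq-p+q,\qquad\Psi(M)=\int_{a>M}\phi(p,1+\vartheta M),$$
$$L(u)=\frac{\log(1+\vartheta u)}\vartheta,\qquad\xi(M)=2\vartheta+(k-2)\frac{\log M}{L(M)}.$$

For $p\geqslant q>0$ Taylor's formula gives $(p-q)^2/(2p)\leqslant\phi(p,q)\leqslant(p-q)^2/(2q)$. We use the lower bound on $\{2M<a\leqslant3M\}$ and the upper bound on $\{a>JM\}$. For large $M$ and all $J\geqslant1$ this yields
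$$\frac{n\Psi(M)}{s_n}\asymp\frac{s_nM^{2-k}}{1+\vartheta M},\qquad\int_{a>JM}\phi(p,1+\vartheta M)\leqslant CJ^{2-k}\Psi(M).\eqno(26)$$
Here $C$ and the two constants implied by $\asymp$ depend only on $r$.

If $M\to\infty$ and $\vartheta M\to0$, then $p\to1$ uniformly on $\{M<a\leqslant JM\}$ for each fixed $J$. The same bounds then give
$$\frac{n\Psi(M)}{s_n}\sim\frac{s_n}2\int(a-M)_+^2\sim\frac{C_r^k\,s_nM^{2-k}}{(k-1)(k-2)}.\eqno(27)$$

\vspace{2mm}
{\bf Lemma 5.} {\it Let $a=a_r$, $M=M_n\to\infty$ and $0<x_n\to0$.\\
(i)\quad If $\limsup x_n/\xi(M)<1$, then $\Delta_n(x_n)\leqslant\Psi(M)$ for large $n$.\\
(ii)\quad If $\liminf x_n/\xi(M)>1$, then $\Delta_n(x_n)\geqslant(1-o(1))\Psi(M)$.}\\

\noindent{\bf Proof.} (i) We may assume that $c=x/\vartheta>2$ and $x\leqslant(1-\varepsilon)\xi(M)$ for some $\varepsilon\in(0,1)$.

For $\vartheta\leqslant1/(2e)$ the function $(\log u)/L(u)$ is nonincreasing on $[2e,\infty)$. Indeed, with $v=\vartheta u$, its derivative is nonpositive if $(1+1/v)\log(1+v)\leqslant\log u$. The left hand side is at most $\log(e(1+v))$, and $e(1+v)\leqslant u$.

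Consequently $(x-2\vartheta)L(u)\leqslant(1-\varepsilon)(k-2)\log u$ for $2e\leqslant u\leqslant M$. For $f=1+\vartheta\min\{a,M\}$ this implies
$$\max\{1,f\}^{c-2}\leqslant\max\{2e,a\}^{(1-\varepsilon)(k-2)}.$$
The left hand side tends to 1 pointwise, and the right hand side multiplied by $a^2$ is integrable. By Taylor's formula and dominated convergence,
$$\int\big(f^c-1-c(f-1)\big)\leqslant\frac{x^2}2\int a^2\max\{1,f\}^{c-2}=\Big(\frac12+o(1)\Big)x^2.$$

Put $Z=\int f$. Then $Z^c\geqslant1+c(Z-1)=1-x\int(a-M)_+\to1$. Hence
$$\int f^c\leqslant Z^c+(1/2+o(1))x^2\leqslant Z^c(1+x^2).$$
So the density $f/Z$ satisfies the constraint in (5). Since $\log Z\leqslant Z-1$,
$$\Delta_n(x)\leqslant\int p\log\frac pf+\log Z\leqslant\int\phi(p,f)=\Psi(M).$$

(ii) Now $x\geqslant(1+\varepsilon)\xi(M)$ for some $\varepsilon>0$, and $c>2$. The minimizer $q$ is decreasing on $(0,1)$ by (6). The function $q^c-1-c(q-1)$ is nonnegative and its integral is at most $x^2$. Where $q\geqslant1$, it is at least $(q^{c/2}-1)^2$ by Bernoulli's inequality. Therefore $t(q(t)^{c/2}-1)^2\leqslant x^2$ whenever $q(t)\geqslant1$. For all $t$ we get
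$$Y(t)\leqslant\frac2x\log\Big(1+\frac x{\sqrt t}\Big).$$
The right hand side decreases in $x$, so we may replace $x$ there by $(1+\varepsilon)\xi(M)$.

Put $\Lambda=\xi(M)L(M)=\log\big(M^{k-2}(1+\vartheta M)^2\big)$, which tends to infinity. Fix $J>1$. If $a(t)\leqslant JM$, then $t^{-1/2}\leqslant CM^{k/2}$ with $C$ depending on $J$. As $L(M)\geqslant M/(1+\vartheta M)$, this gives $\xi(M)/\sqrt t\leqslant C\Lambda e^{\Lambda/2}$. Hence
$$Y(t)\leqslant\frac{2L(M)}{(1+\varepsilon)\Lambda}\log\big(1+C\Lambda e^{\Lambda/2}\big)\leqslant L(M).$$
Thus $q\leqslant1+\vartheta M$ on $\{a\leqslant JM\}$. The function $\phi(p,q)$ is nonnegative and decreases in $q\in(0,p]$, so
$$\Delta_n(x)=\int\phi(p,q)\geqslant\int_{M<a\leqslant JM}\phi(p,1+\vartheta M).$$
Since $J$ is arbitrary, the assertion follows from (26).\hfill$\Box$\\

\noindent{\bf Proof of Theorem 3.} (i) Take $M=Jn^{1/(2k-2)}$ with fixed $J>0$. Then $\vartheta M=JB_n^{1/(2k-2)}\to\infty$ and $\xi(M)\sim\kappa_n\vartheta_n$. By (26), $n\Psi(M)/s_n\asymp J^{1-k}$ for large $n$.

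As $J$ may be arbitrarily large or small, Lemma 5 gives two conclusions. If $\limsup x_n/(\kappa_n\vartheta_n)<1$, then $\lambda_n(x_n)\to0$. Along any subsequence with $\liminf x_n/(\kappa_n\vartheta_n)>1$ we have $\lambda_n(x_n)\to\infty$. Apply these to $(1-\varepsilon)x_n$ and use Corollary 1 and Theorem 2.

(ii) Put $M^*=s_n^{1/(k-2)}$, so that $\bar x_n=(\log s_n)/M^*$. The numbers $v=\vartheta M^*=B_n^{1/(2k-4)}$ are bounded by some $v_0$.

Suppose $x_n/\bar x_n\to0$, and choose $J_n\to\infty$ with $J_nx_n/\bar x_n\to0$. Since $L(u)\leqslant u$, we have $\xi(J_nM^*)\geqslant\bar x_n/J_n$. Lemma 5(i) and (26) give $\lambda_n(x_n)\leqslant CJ_n^{2-k}\to0$. So $T_n^*$ is optimal.

For the converse, note that $v/\log(1+Jv)$ increases in $v$. Hence for fixed $J>0$
$$\frac{\xi(JM^*)}{\bar x_n}=\frac{2v}{\log s_n}+\frac{(1+o(1))v}{\log(1+Jv)}\leqslant\frac{v_0}{\log(1+Jv_0)}+o(1).$$
By (26), $n\Psi(JM^*)/s_n\geqslant C^{-1}J^{2-k}/(1+Jv_0)$, where $C$ depends only on $r$.

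If $x_n/\bar x_n$ is bounded away from 0 along a subsequence, take $J$ large. Lemma 5(ii) shows that $\lambda_n(x_n/2)$ does not tend to 0, and Corollary 1 applies. If $x_n/\bar x_n\to\infty$, then Lemma 5(ii) applies for every $J>0$. So $\lambda_n(x_n/2)\to\infty$, and we use Theorem 2.

(iii) For fixed $J>0$ we now have $\vartheta JM^*\to0$ and $\xi(JM^*)\sim\bar x_n/J$. Use Lemma 5 and (27), and let $J$ approach $1/\kappa$ from above and from below. This gives
$$\lambda_n(x_n)\to\frac{C_r^k\,\kappa^{k-2}}{(k-1)(k-2)}.$$
The same holds for $x_n/(1+\varepsilon)$, with $\kappa/(1+\varepsilon)$ in place of $\kappa$. Theorem 2 for this sequence, followed by $\varepsilon\to0$, proves the bound. By Theorem 1, $T_n^*$ belongs to $\mathcal T$ and attains it.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 4.} Let $\limsup\beta_n(V,\alpha_n)<1$. By Proposition 1, $z_n(\alpha_n)$ is bounded from above, so (25) holds. Also $x_n>2\vartheta_n$, because $\lambda_n(x_n)>0$. Let $t_n$ be the critical value of $S_n$. As in the proof of Theorem 2, we have $t_n\geqslant\tau s_n$ for every $\tau\in(0,1)$ and large $n$.

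Choose $g_n\in\mathcal F_n$ with $s_n\int g_na\geqslant\sup_{g\in\mathcal F_n}s_n\int ga-1$, and let $T_n$ be the corresponding linear statistic. Then
$$T_n\leqslant S_n\leqslant T_n+1+2R_n.$$
By the first inequality, $P_0^n(T_n>t_n)\leqslant\alpha_n$, and $T_n$ satisfies (18) for $y_n=\vartheta_n$ and for $y_n=(1+\varepsilon)x_n$.

Suppose $\beta_n(S,\alpha_n)\geqslant\eta>0$ along a subsequence. By the second inequality, there is a constant $w$ such that $P_n^n(T_n\geqslant t_n-w)\geqslant\eta/2$ along it. Lemma 3 shows that $g_n\to a$ weakly there. Lemma 4 then gives
$$\eta/2\leqslant\Phi\big(z_n(\alpha_n)-\lambda_n(x_n)+w\big)+o(1)\to0,$$
a contradiction.\hfill$\Box$\\

\noindent{\bf Appendix. Power against regular sequences}\\

The following lemma rests on the classical argument behind the second order term in Stein's lemma (cf. Strassen, 1962). We include the proof because we use it for all sequences satisfying (9).\\

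{\bf Lemma A.} {\it Let $f_n$ and $f_n'$ be regular sequences of densities. Then $D(f_n)=(1/2+o(1))\vartheta_n^2$, and the following holds uniformly in $\alpha\in(0,1)$.\\
(i)\quad The power against $f_n$ of any test of size at most $\alpha$ is at most
$$\Phi\left(\frac{nD(f_n)+\log\alpha}{s_n}\right)+o(1).$$
(ii)\quad The power against $f_n$ of the size $\alpha$ test which rejects for large values of $\sum_i\log f_n'(X_i)$ is at least}
$$\Phi\left(\frac{n\int f_n\log f_n'+\log\alpha}{s_n}\right)-o(1).$$

\noindent{\bf Proof.} The formula for $D(f_n)$ follows by dominated convergence, since $0\leqslant f\log f-f+1\leqslant(f-1)^2$.

Put $\zeta_n=\vartheta_n^{-1}\log f_n'$. By (9) and the inequality $(1+v)\log^2(1+v)\leqslant v^2$, $v\geqslant0$, we have $f_n\zeta_n^2\leqslant C(1+a^2)$. Moreover $\zeta_n\to a$ and $f_n\to1$ a.e. For every $\eta>0$ dominated convergence gives
$$\int f_n\zeta_n\to0,\qquad\int f_n\zeta_n^2\to1,\qquad\int_{|\zeta_n|>\eta\sqrt n}f_n\zeta_n^2\to0.$$
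Let $\ell_n=\sum_i\log f_n'(X_i)$. By Lindeberg's theorem, the distribution function of $(\ell_n-n\int f_n\log f_n')/s_n$ under $P_{f_n}^n$ converges to $\Phi$. The convergence is uniform, as $\Phi$ is continuous.

For (i) take $f_n'=f_n$, so that $e^{\ell_n}$ is the likelihood ratio. The power of a test of size at most $\alpha$ is then at most
$$P_{f_n}^n\big(\ell_n>-\log\alpha-\sqrt{s_n}\big)+e^{-\sqrt{s_n}}.$$
For (ii), Markov's inequality gives $P_0^n(\ell_n\geqslant-\log\alpha)\leqslant\alpha$. So the power is at least $P_{f_n}^n(\ell_n\geqslant-\log\alpha)$. Both assertions now follow from the normal approximation.\hfill$\Box$\\

\noindent{\bf References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Chen, Y.-W., Pasupathy, R. and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.
\item Csisz\'ar, I. and Mat\'u\v s, F. (2003). Information projections revisited. {\it IEEE Trans. Inform. Theory} {\bf 49}, 1474--1490.
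\item Ermakov, M. S. (2004). On asymptotically efficient statistical inference for moderate deviation probabilities. {\it Theory Probab. Appl.} {\bf 48}, 622--641.
\item Ermakov, M. S. (2026). Parametric statistical inference in the zone of moderate deviation probabilities. arXiv:2604.24736.
\item Frolov, A. N. (2005). On probabilities of moderate deviations of sums of independent random variables. {\it J. Math. Sci.} {\bf 127}, 1787--1796.
\item Huber, P. J. (1965). A robust version of the probability ratio test. {\it Ann. Math. Statist.} {\bf 36}, 1753--1758.
\item Inglot, T. (2019). Intermediate efficiency of tests under heavy-tailed alternatives. arXiv:1902.06622.
\item Inglot, T. (2020). Moderate deviation theorem for the Neyman-Pearson statistic in testing uniformity. arXiv:2003.11771.
\item Inglot, T., Kallenberg, W. C. M. and Ledwina, T. (2000). Vanishing shortcoming and asymptotic relative efficiency. {\it Ann. Statist.} {\bf 28}, 215--238.
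\item Inglot, T. and Ledwina, T. (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. {\it Ann. Statist.} {\bf 24}, 1982--2019.
\item Inglot, T., Ledwina, T. and \'Cmiel, B. (2019). Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics. {\it ESAIM Probab. Stat.} {\bf 23}, 697--738.
\item Kallenberg, W. C. M. (1983). Intermediate efficiency, theory and examples. {\it Ann. Statist.} {\bf 11}, 170--182.
\item Klein, T., Lagnoux, A. and Petit, P. (2020). Large deviation results for triangular arrays of semiexponential random variables. arXiv:2010.09276.
\item Ledoux, M. (1992). Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 28}, 267--280.
\item Strassen, V. (1962). Asymptotische Absch\"atzungen in Shannons Informationstheorie. {\it Trans. Third Prague Conf. Information Theory}, 689--723.
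\end{list}}

\end{document}
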